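# Shift and shrink: an elementary proof of the PASS-GLM posterior guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial approximate sufficient statistics (PASS-GLM) allow Bayesian inference for generalized linear models in one pass over the data. The main guarantee for the method, due to Huggins, Adams, and Broderick, bounds the Wasserstein distance between the exact and approximate posteriors. Its proof relies on Stein's method for Langevin diffusions and on concentration for strongly log-concave measures. We give a self-contained proof that assumes neither. We take a Lipschitz function attaining the Wasserstein distance and observe that it cannot be improved by shifting or by shrinking its argument. Adding the two resulting inequalities bounds the distance by the mean gradient error. The same bound, applied to an exponential tilt, supplies the concentration. We recover the theorem with its original constant, and the proof also covers nonsmooth priors and convex parameter constraints.

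## 1 Introduction

A practitioner who replaces an expensive likelihood by a cheap one needs to know how far the posterior has moved. For PASS-GLM, which replaces each log-likelihood term by a polynomial, Huggins, Adams, and Broderick [11, Theorem C.3] answer this question in Wasserstein distance. Their guarantees for posterior means and uncertainties all follow from that theorem. Its core is the inequality

$$
d_{\mathcal W}(p,q)\le \frac1\kappa\int\|\nabla\log p-\nabla\log q\|\,p, \tag{1}
$$

valid when $-\log q$ is $\kappa$-strongly convex. In this work we prove (1), and then the whole theorem, directly from the definition of $d_{\mathcal W}$.

**Proving Wasserstein bounds.** We look for an argument with three properties:

1. It is *elementary*: it constructs no diffusion, transport map, or solution of a differential equation.
2. It is *lossless*: it keeps the constant $1/\kappa$ and the first moment of the gradient error.
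3. It is *general*: it allows nonsmooth priors and restricted parameter spaces.

The original proof quotes (1) from Huggins and Zou [13], who solve a Stein equation using the contractivity of a Langevin diffusion. It appeals to Gorham et al. [9] to relax their regularity conditions. It also takes as known that strongly log-concave measures are subgaussian, a fact usually derived from the Bakry–Émery criterion or the Prékopa–Leindler inequality; see [2]. Inequality (1) was later stated separately, for $C^2$ potentials, in [12, Theorem 5.2].

The shortest earlier route that we know drives two Langevin diffusions with one Brownian motion. Khudiakova, Maas, and Pedrotti [14] carry this out for the $L^\infty$ analogue of (1). The calculation is brief, but it presupposes that the diffusions exist and have the right equilibria, and nonsmooth potentials must first be regularized.

One can also read (1) as a case of the asymmetric Brascamp–Lieb inequality, due to Menz and Otto [15] on the line and to Carlen, Cordero-Erausquin, and Lieb [6] in $\mathbb R^d$. The sharp proof in [6] estimates the solution of a Poisson equation. The elementary alternative given there loses a factor $d2^d$. Finally, the quadratic transport theory [3, 17] gives a bound by the root mean square of the gradient error, which can exceed its mean.

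**Our contributions.** We give a proof of (1) with all three properties. It compares an extremal test function with two families of competitors, and it needs neither couplings nor Kantorovich duality. We then apply (1) twice: once to compare the posteriors, and once to control the tails of the exact posterior. Both outside inputs to the original proof are thus replaced by one short argument. The inequality and the theorem are known; what we contribute is the proof.

Several of its ideas have precedents. Alfonsi, Corbetta, and Jourdain [1] differentiate Wasserstein distances by applying Markov generators to optimal test functions. Bolley, Gentil, and Guillin [3] split the dissipation of the quadratic distance into diffusion and drift parts, and our two comparisons are static counterparts of those parts. Our shift inequality is an analogue, for the distance cost, of the simplest case of the five gradients inequality [5, 7]. Caillet's proof of that inequality [5] also exploits optimality under translation. Our shrinking map is Moreau's proximal map [16]. The tilting step follows the pattern of Herbst's argument [2], and transport–information inequalities are known to imply concentration [10].

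Section 2 fixes notation. Section 3 proves (1) for compactly supported densities, and Appendix A removes that restriction. Section 4 describes the consequences for PASS-GLM, which are stated in full and proved in Appendix B.

## 2 Background

**The PASS-GLM posterior.** The data are pairs $(x_n,y_n)\in\mathbb R^d\times\mathbb R$ for $n=1,\dots,N$, and we put $z_n:=y_nx_n$. A mapping function $\phi$ and its polynomial approximation $\phi_M$ define the log-likelihoods

$$
\mathcal L(\theta):=\sum_{n=1}^N\phi(\langle z_n,\theta\rangle),\qquad
\tilde{\mathcal L}(\theta):=\sum_{n=1}^N\phi_M(\langle z_n,\theta\rangle).
$$

Given a prior density $\pi_0$ on $\Theta\subseteq\mathbb R^d$, the exact and approximate posteriors are $\pi\propto\pi_0e^{\mathcal L}$ and $\tilde\pi\propto\pi_0e^{\tilde{\mathcal L}}$. We write $\|\cdot\|$ for the Euclidean norm, $\|f\|_L$ for the Lipschitz constant of $f:\mathbb R^d\to\mathbb R$, and $s_+:=\max(s,0)$. As in [11], the Wasserstein distance between two densities is

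$$
d_{\mathcal W}(p,q):=\sup_{\|f\|_L\le1}\int f\,(p-q).
$$

**Facts from analysis.** Besides basic integration theory, we use the Arzelà–Ascoli theorem and the almost everywhere differentiability of locally Lipschitz functions [8]. We also use the following textbook facts about a finite convex function $V$ on an open convex set $\Omega$ [18].

- The boundary of $\Omega$ is null, and $V$ is locally Lipschitz.
- The set of subgradients $\partial V(\theta)$ is nonempty. It equals $\{\nabla V(\theta)\}$ wherever $V$ is differentiable.
- If $h$ is smooth and convex, then $\eta$ minimizes $V+h$ exactly when $-\nabla h(\eta)\in\partial V(\eta)$.

We call $V$ *$\kappa$-strongly convex*, for $\kappa>0$, if $V-\frac\kappa2\|\cdot\|^2$ is convex. In that case

$$
V(\eta')\ge V(\eta)+\langle\xi,\eta'-\eta\rangle+\tfrac\kappa2\|\eta'-\eta\|^2\qquad\text{for }\xi\in\partial V(\eta),
$$

so $e^{-V}$ has Gaussian tails. Adding two such inequalities gives

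$$
\langle\xi-\xi',\eta-\eta'\rangle\ge\kappa\|\eta-\eta'\|^2\qquad\text{for }\xi\in\partial V(\eta),\ \xi'\in\partial V(\eta'). \tag{2}
$$

## 3 Shift and Shrink

**Proposition 3.1.** *Let $p=e^{-U}$ and $q=e^{-V}$ be probability densities on an open convex set $\Omega\subseteq\mathbb R^d$, extended by zero outside it. Suppose that $V$ is $\kappa$-strongly convex, $U$ is locally Lipschitz, and $p$ has a finite first moment. Then*

$$
\kappa\,d_{\mathcal W}(p,q)\le\int_\Omega\|\nabla U-\nabla V\|\,p.
$$

We prove here the *compact case*, in which $\Omega$ is bounded, $p$ and $q$ are Lipschitz on $\mathbb R^d$, and $p\le Cq$ for some $C\ge1$. The general case follows by multiplying both densities by one cutoff function (Appendix A).

Put $m:=p-q$ and $w:=d_{\mathcal W}(p,q)$. By definition,

$$
\int g\,m\le\|g\|_L\,w\qquad\text{for every Lipschitz }g. \tag{3}
$$

Since $\int m=0$, test functions may be normalized to vanish at the origin. Since $m$ has compact support, Arzelà–Ascoli then provides a 1-Lipschitz $f$ with $\int fm=w$.

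**Shifting the test function.** Translates of $f$ are 1-Lipschitz. For every $v\in\mathbb R^d$, a change of variables and (3) therefore give

$$
\int\big[f(\theta+v)-f(\theta)\big]\big[m(\theta+v)-m(\theta)\big]\,d\theta
=2w-\int f(\cdot+v)\,m-\int f(\cdot-v)\,m\ \ge\ 0.
$$

Take $v=he_i$, divide by $h^2$, and let $h\to0$. The integrands are uniformly bounded and vanish outside a fixed ball, so dominated convergence applies. Summing over $i$ yields

$$
\int_\Omega\langle\nabla f,\nabla m\rangle\ge0. \tag{4}
$$

**Shrinking the test function.** For $t>0$ and $\theta\in\mathbb R^d$, let

$$
T_t\theta:=\operatorname*{arg\,min}_{\eta\in\Omega}\Big\{V(\eta)+\frac{\|\eta-\theta\|^2}{2t}\Big\}.
$$

The minimizer exists because $q(\eta)e^{-\|\eta-\theta\|^2/(2t)}$ is continuous with compact support. It is unique by strict convexity, and it is characterized by $(\theta-T_t\theta)/t\in\partial V(T_t\theta)$. Inserting two of these subgradients into (2) gives

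$$
\langle\theta-\theta',\,T_t\theta-T_t\theta'\rangle\ge(1+\kappa t)\|T_t\theta-T_t\theta'\|^2.
$$

Hence $T_t$, and with it $f\circ T_t$, is $(1+\kappa t)^{-1}$-Lipschitz. By (3),

$$
\int\frac{f-f\circ T_t}{t}\,m\ \ge\ \frac1t\Big(w-\frac{w}{1+\kappa t}\Big)=\frac{\kappa w}{1+\kappa t}. \tag{5}
$$

To let $t\to0$, fix $\theta\in\Omega$ at which $V$ and $f$ are differentiable, and put $\xi_t:=(\theta-T_t\theta)/t$. The characterization of $T_t$ shows that $\theta=T_t(\theta+t\nabla V(\theta))$. The Lipschitz bound then gives $\|\xi_t\|\le\|\nabla V(\theta)\|$, and in particular $T_t\theta\to\theta$. Since $\xi_t\in\partial V(T_t\theta)$ and $V$ is continuous, every limit point of $\xi_t$ is a subgradient at $\theta$. Thus $\xi_t\to\nabla V(\theta)$.

The integrand in (5) therefore tends to $\langle\nabla f,\nabla V\rangle m$ almost everywhere in $\Omega$. It is dominated by $\|\nabla V\|\,|m|\le C\|\nabla q\|$, which is bounded. We conclude that

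$$
\int_\Omega\langle\nabla f,\nabla V\rangle\,m\ge\kappa w. \tag{6}
$$

**Adding the two inequalities.** Because $\nabla q+q\nabla V=0$, we have $\nabla m+m\nabla V=(\nabla V-\nabla U)\,p$ almost everywhere in $\Omega$. The sum of (4) and (6) is thus

$$
\kappa w\le\int_\Omega\langle\nabla f,\nabla V-\nabla U\rangle\,p\le\int_\Omega\|\nabla U-\nabla V\|\,p.\qquad\blacksquare
$$

## 4 Theoretical Results

We now return to PASS-GLM. Complete statements and proofs are in Appendix B.

### 4.1 MAP approximation

The point-estimate guarantee [11, Theorem C.1] is independent of (1) and was already elementary. For completeness we include it as Theorem B.1. Its proof is the original one with a line integral removed.

### 4.2 Posterior approximation

Theorem B.2 is the main guarantee [11, Theorem C.3]. It supposes that $-\log\pi$ and $-\log\tilde\pi$ are strongly convex, with constants $\varrho$ and $\tilde\varrho$. It also supposes that the $n$th likelihood term has gradient error at most $a_n+b(|\langle z_n,\theta\rangle|-R)_+$. With $\bar a:=\sum_na_n$, the conclusion is

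$$
d_{\mathcal W}(\pi,\tilde\pi)\le\tilde\varrho^{-1}(\bar a+Nb\varepsilon),
$$

where the explicit constant $\varepsilon$ bounds the average overshoot of $\langle z_n,\theta\rangle$ beyond $[-R,R]$.

For bounded labels, as in logistic regression, the proof gives a closed form. Let $\bar\theta$ be the mean of $\pi$. Let $\delta_1$ and $\sigma_1$ be the mean and subgaussian constant of $\langle z_n,\bar\theta\rangle$ for a uniformly chosen $n$.

**Corollary 4.1.** *In the setting of Theorem B.2, suppose that $|y_n|\le1$ for all $n$ and that $|\delta_1|\le R$. With $\tau^2:=\sigma_1^2+\varrho^{-1}$,*

$$
d_{\mathcal W}(\pi,\tilde\pi)\le\tilde\varrho^{-1}\Big(\bar a+3Nb\,\tau\,e^{-(R-|\delta_1|)^2/(2\tau^2)}\Big).
$$

The point to retain is that the overshoot term decays at a Gaussian rate in $R-|\delta_1|$. The corresponding term in the logistic regression bound of [11] decays at an exponential rate.

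## 5 Discussion

We have derived the PASS-GLM posterior guarantee from two properties of Lipschitz functions. Translation preserves the Lipschitz constant, and composition with a proximal map reduces it. Nothing is lost in Proposition 3.1, since two Gaussians with covariance $\kappa^{-1}I$ give equality.

The argument does use global strong convexity, as the theorem assumes. Diffusion methods also treat potentials that are strongly convex only in the tails [12, Theorem 5.3]. We leave open whether an equally short extremal argument covers that case.

## A General Case of Proposition 3.1

For $k\ge1$, let $\Omega_k:=\{\theta\in\Omega:\|\theta\|<k\}$ and

$$
\chi_k(\theta):=\min\Big\{1,\ \big(k\operatorname{dist}(\theta,\mathbb R^d\setminus\Omega_k)-1\big)_+\Big\}.
$$

Each $\chi_k$ is Lipschitz with compact support in $\Omega$, and $\chi_k\to1$ pointwise on $\Omega$. The distance to the complement is concave on $\Omega_k$, because a convex combination of two balls in $\Omega_k$ is again a ball in $\Omega_k$. So $\{\chi_k>0\}$ is bounded, open, and convex, and $-\log\chi_k$ is convex on it.

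For large $k$, define probability densities $p_k\propto\chi_kp$ and $q_k\propto\chi_kq$ on $\{\chi_k>0\}$. Since $p$ and $q$ are positive and locally Lipschitz on $\Omega$, the zero extensions of $p_k$ and $q_k$ are Lipschitz, and $p_k/q_k$ is bounded. Moreover $-\log q_k$ is $\kappa$-strongly convex, and the cutoff cancels in $\nabla\log(p_k/q_k)$. For every 1-Lipschitz $g$, the compact case gives

$$
\kappa\int g\,(p_k-q_k)\le\frac{\int_\Omega\|\nabla U-\nabla V\|\,p}{\int\chi_kp}.
$$

Both $p$ and $q$ have finite first moments, so we may let $k\to\infty$ by dominated convergence. Taking the supremum over $g$ completes the proof. $\blacksquare$

## B Approximation Theorems and Their Proofs

Let $\theta_{\rm MAP}$ and $\tilde\theta_{\rm MAP}$ maximize $\varpi:=\log\pi_0+\mathcal L$ and $\tilde\varpi:=\log\pi_0+\tilde{\mathcal L}$, respectively.

**Theorem B.1** ([11, Theorem C.1]). *Let $r^2:=4\varepsilon_N/\varrho_N$. Suppose that, within distance $r$ of $\theta_{\rm MAP}$,*

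- **(A)** *$|\mathcal L-\tilde{\mathcal L}|\le\varepsilon_N$, and*
- **(B)** *$-\varpi$ is $\varrho_N$-strongly convex.*

*Suppose also that, on the whole convex set $\Theta$,*

- **(C)** *$\varpi$ is strictly quasi-concave, and*
- **(D)** *$\tilde{\mathcal L}\le\mathcal L+\varepsilon_N$.*

*Then $\|\theta_{\rm MAP}-\tilde\theta_{\rm MAP}\|\le r$.*

*Proof.* Suppose $\|\theta-\theta_{\rm MAP}\|>r$. Let $\theta'$ be the point at distance $r$ from $\theta_{\rm MAP}$ on the segment to $\theta$. Using (D), (C), (B), and (A) in turn,

$$
\tilde\varpi(\theta)\le\varpi(\theta)+\varepsilon_N<\varpi(\theta')+\varepsilon_N\le\varpi(\theta_{\rm MAP})-\varepsilon_N\le\tilde\varpi(\theta_{\rm MAP}).
$$

So $\theta$ does not maximize $\tilde\varpi$. $\blacksquare$

For the main theorem, we say that a centered random variable $X$ has *subgaussian constant* $\sigma$ if $\mathbb Ee^{sX}\le e^{s^2\sigma^2/2}$ for all real $s$.

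**Theorem B.2** ([11, Theorem C.3]). *Suppose that*

- **(E)** *$-\log\tilde\pi$ is $\tilde\varrho$-strongly convex;*
- **(F)** *$\|x_n\|\le1$ for every $n$;*
- **(G)** *for some $a_n,b,R\ge0$ and all $n$ and $\theta$,*
$$
\|\nabla_\theta\phi(\langle z_n,\theta\rangle)-\nabla_\theta\phi_M(\langle z_n,\theta\rangle)\|\le a_n+b\,(|\langle z_n,\theta\rangle|-R)_+;
$$
- **(H)** *$-\log\pi$ is $\varrho$-strongly convex, and $\pi$ has mean $\bar\theta$.*

*For $n$ uniform on $\{1,\dots,N\}$, put $\delta_1:=\mathbb E\langle z_n,\bar\theta\rangle$ and $\delta_2:=\mathbb E\|z_n\|^2$. Let $\sigma_1$ and $\sigma_2$ be subgaussian constants of $\langle z_n,\bar\theta\rangle-\delta_1$ and $\|z_n\|^2-\delta_2$. Then, with $\bar a:=\sum_na_n$,*

$$
d_{\mathcal W}(\pi,\tilde\pi)\le\tilde\varrho^{-1}(\bar a+Nb\varepsilon),\qquad
\varepsilon:=\int_{R-\delta_1}^\infty\bar p(t)\,dt+\int_{R+\delta_1}^\infty\bar p(t)\,dt.
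$$

*Here $\bar p(t):=1$ for $t\le0$, while for $t>0$,*

$$
\bar p(t):=\exp\Big(-\min\Big\{\frac{t^2}{2\lambda^2},\frac t{2\beta}\Big\}\Big),\qquad
\lambda^2:=4\max\Big\{\frac{1+\delta_2}\varrho,\ \sigma_1^2\Big\},\qquad
\beta^2:=\frac{2\sigma_2^2}\varrho,
$$

*with the convention $1/0=\infty$.*

*Remark (The constant).* This $\varepsilon$ is exactly the constant defined in the proof in [11]. When $b=0$ it drops out of the bound and may be taken to be zero.

*Remark (Scope).* Strong convexity is understood on the set where the density is positive, which may be any convex set. The prior need not be differentiable. Assumption (F) is used only in Corollary 4.1.

*Proof of Theorem B.2.* The two posteriors are positive on the same convex set; let $\Omega$ be its interior. By (H), $-\log\pi$ is locally Lipschitz on $\Omega$ and $\pi$ has Gaussian tails. Apply Proposition 3.1 with $p=\pi$ and $q=\tilde\pi$. The prior cancels in the gradient difference, so (E) and (G) give

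$$
\tilde\varrho\,d_{\mathcal W}(\pi,\tilde\pi)\le\int\|\nabla\mathcal L-\nabla\tilde{\mathcal L}\|\,\pi
\le\bar a+Nb\,\mathbb E\big(|W+\delta_1|-R\big)_+, \tag{7}
$$

where $W:=\langle z_n,\theta\rangle-\delta_1$, with $n$ uniform and $\theta\sim\pi$ independent. Since $R\ge0$,

$$
\mathbb E\big(|W+\delta_1|-R\big)_+=\int_{R-\delta_1}^\infty\mathbb P(W>t)\,dt+\int_{R+\delta_1}^\infty\mathbb P(-W>t)\,dt. \tag{8}
$$

By Lemma B.3 below, the right side is at most $\varepsilon$. $\blacksquare$

**Lemma B.3.** *Under (H), $\mathbb P(\pm W>t)\le\bar p(t)$ for every real $t$.*

*Proof.* Fix $u\in\mathbb R^d$. For $s\ge0$, let

$$
\Lambda(s):=\log\mathbb Ee^{s\langle u,\theta-\bar\theta\rangle},\qquad \pi_s\propto e^{s\langle u,\theta\rangle}\pi.
$$

The Gaussian tails of $\pi$ justify differentiating under the integral and give $\pi_s$ a finite first moment. Since $\nabla\log(\pi_s/\pi)=su$, Proposition 3.1 with $p=\pi_s$ and $q=\pi$ yields

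$$
\Lambda'(s)=\int\langle u,\theta\rangle\,(\pi_s-\pi)\le\|u\|\,d_{\mathcal W}(\pi_s,\pi)\le\frac{s\|u\|^2}\varrho.
$$

Integrating over $[0,1]$ gives $\mathbb Ee^{\langle u,\theta-\bar\theta\rangle}\le e^{\|u\|^2/(2\varrho)}$.

It remains to average over the data, much as in [11]. Put $A:=\langle z_n,\bar\theta\rangle-\delta_1$, so that $W=A+\langle z_n,\theta-\bar\theta\rangle$. For real $s$, conditioning on $n$ and taking $u=sz_n$ shows that

$$
\mathbb Ee^{sW}\le\mathbb E\exp\Big(sA+\frac{s^2\|z_n\|^2}{2\varrho}\Big). \tag{9}
$$

By Cauchy–Schwarz and the definitions of $\sigma_1$ and $\sigma_2$, this is at most

$$
\big(\mathbb Ee^{2sA}\big)^{1/2}\big(\mathbb Ee^{s^2\|z_n\|^2/\varrho}\big)^{1/2}
\le\exp\Big(s^2\sigma_1^2+\frac{s^2\delta_2}{2\varrho}+\frac{s^4\sigma_2^2}{4\varrho^2}\Big).
$$

If $\beta|s|\le1$, the last term in the exponent is at most $s^2/(8\varrho)$. The whole exponent is then at most $s^2(\lambda^2/4+\lambda^2/8)\le s^2\lambda^2/2$.

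For $t>0$, take $s=\min\{t/\lambda^2,1/\beta\}$. The usual Chernoff argument [4] gives

$$
\mathbb P(\pm W>t)\le e^{-st}\,\mathbb Ee^{\pm sW}\le e^{-st+s^2\lambda^2/2}\le e^{-st/2}=\bar p(t).
$$

For $t\le0$ there is nothing to prove. $\blacksquare$

*Proof of Corollary 4.1.* Now $\|z_n\|\le1$, so (9) gives $\mathbb Ee^{sW}\le e^{s^2\tau^2/2}$ for all $s$. Hence $\mathbb P(\pm W>t)\le e^{-t^2/(2\tau^2)}$ for $t\ge0$. With $c:=R-|\delta_1|\ge0$, the right side of (8) is at most

$$
2\int_0^\infty e^{-(c+t)^2/(2\tau^2)}\,dt\le e^{-c^2/(2\tau^2)}\int_{\mathbb R}e^{-t^2/(2\tau^2)}\,dt\le3\tau\,e^{-c^2/(2\tau^2)}.
$$

Substituting this bound into (7) proves the claim. $\blacksquare$
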